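# Finite-Window LWE-Based Encrypted Control of Stabilizable and Detectable Linear Plants by Modular Wrap-Around

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers encrypted controllers that evaluate one inner product of encrypted gains with the last $N$ encrypted outputs. With constant gains, these are finite impulse response (FIR) filters, which in linear operation require a strongly stabilizable plant. We show that this restriction disappears when the inner product may wrap around the plaintext modulus. For bounded Learning-with-Errors (LWE) noise, a constant gain and a time-varying encoder asymptotically stabilize every stabilizable and detectable linear plant, with exact decryption and without re-encryption or bootstrapping. With periodic gains, every stabilizing linear controller is reproduced to any accuracy for bounded initial states and disturbances. Conversely, under fine quantization, wrap-around is necessary for reproducing a controller with a pole outside the unit circle. If a single-input single-output controller has one such pole and is otherwise stable, constant gains suffice exactly when the modulus of that pole is a Pisot number.

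## 1. Introduction

Encrypted control lets a server compute control inputs without seeing the signals or the gains [3]. Schemes based on the LWE problem are believed to withstand quantum computers, but their ciphertexts contain noise and their plaintexts are integers modulo a fixed number $t$. Both features can destabilize a feedback loop.

Park and Kogiso [1] call an encrypted control system *reliable* if it is asymptotically stable and free of overflow. For static state feedback under the dynamic-key scheme of [2], they give sufficient conditions for reliability on a state-dependent quantization gain. Their server evaluates a single encrypted inner product. The extension to general linear controllers is left open in [2].

Dynamic controllers are harder to encrypt, because a recursion enlarges both the scaling factor and the noise. The known remedies are surveyed in [4].

- In [5, 6], the plant re-encrypts the control input and returns it to the server. Other methods use bootstrapping or periodic resets.
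- In [7], the stable part of a controller is truncated and its unstable part is approximated by a time-varying integer recursion. In [8], every single-input single-output (SISO) plant is shown to admit a stabilizing integer recursion. Such recursions are generally unstable, so LWE noise has to be contracted through the plant and does not vanish on decryption.
- In [9], the actuator restores the control input from its lower bits by running a model-dependent recursion.
- In [10, 11], FIR controllers avoid recursion altogether and need only the server of [1]. However, a time-invariant FIR controller can stabilize only strongly stabilizable plants, that is, plants that admit a stable stabilizing controller [4, 11].

This study determines what the inner-product server can achieve when overflow is used deliberately. The impulse response of an unstable controller grows, and after a small modification its tail consists of multiples of $t$. The controller is then unstable over the integers but FIR modulo $t$. Closed-loop stability keeps its true output small, so the residue returned by decryption equals that output.

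The contributions are as follows, for discrete-time linear plants and bounded LWE noise.

(i) Every stabilizing linear controller has a reliable finite-window implementation with periodic gains, where reliability now permits the inner product to wrap around. On a prescribed ball of initial states and disturbances, its accuracy $\varepsilon$ is arbitrary (Theorem 1).

(ii) Every stabilizable and detectable multivariable plant has a reliable finite-window controller with a constant gain (Theorem 2).

(iii) For controllers with a pole outside the unit circle, a window of order $\log(1/\varepsilon)$ is necessary and, under fine quantization, so is wrap-around (Theorem 3). This window length is attained if no pole lies on the circle.

(iv) Consider a SISO controller with one pole outside the unit circle and all others inside. Under fine quantization, periodicity can be dropped if and only if the modulus of that pole is a Pisot number (Theorem 4).

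The closest earlier work is [7], from which we take the separate treatment of stable and unstable modes and the time-varying integer approximation. The new step is to make the resulting recursion vanish modulo $t$. The encoder uses the zooming idea of [12], and the proof of Theorem 2 uses the classical interpolation approach to strong stabilization [13].

## 2. Preliminaries

### 2.1 Notations

Let $\mathbb Z_t:=\mathbb Z\cap(-t/2,t/2]$, and let $[a]_t\in\mathbb Z_t$ be the residue of $a$ modulo $t$. Rounding to a nearest integer is written $\lceil\cdot\rfloor$. Both operations act entrywise.

We write $|\cdot|$ for the infinity norm and its induced matrix norm, and $\|f\|:=\sup_k|f(k)|$ for a sequence. The *gain* of a linear operator is its norm induced by $\|\cdot\|$. Transposition is $\top$, whereas $F^T$ is a power. A sequence is identified with the power series $\sum_k f(k)\omega^k$, and $*$ denotes convolution.

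A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disc. The integers $2,3,\dots$ are included.

### 2.2 Dynamic-Key LWE Encryption Scheme

We use the scheme of [1, 2] with parameters $(n,t,q,\sigma,\nu,d)$. Here $t,q,\nu$ are powers of two, $4\le t\le q$, and $\nu^{d-1}<q\le\nu^d$. Put $\tau=[1,\ \mathsf{sk}^\top]^\top$ for the private key $\mathsf{sk}$. A signal $b\in\mathbb Z_t$ is encrypted as a vector $\mathsf c_b$, and a gain $a\in\mathbb Z_t$ as a matrix $\mathsf C_a$, such that

$$\tau^\top \mathsf c_b\equiv \tfrac qt\, b+e,\qquad \tau^\top \mathsf C_a\equiv a\,\tau^\top\mathsf G+\mathsf E\pmod q .$$

The error $\mathsf E$ has $(n+1)d$ entries. The gadget matrix $\mathsf G$ and the digit decomposition $\mathsf G^{-1}$ satisfy $\mathsf G\mathsf G^{-1}(\mathsf c)=\mathsf c$ and $|\mathsf G^{-1}(\mathsf c)|<\nu$. The operations are $\mathsf c\oplus\mathsf c'=\mathsf c+\mathsf c'$ and $\mathsf C\otimes\mathsf c=\mathsf C\mathsf G^{-1}(\mathsf c)$. At each step, update maps change the key and the stored ciphertexts while preserving $a$, $b$, $e$ and $\mathsf E$.

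As in [1, 2], we assume throughout that every sampled error has magnitude at most $\kappa\sigma$ for a constant $\kappa$. A truncated Gaussian has this property. We retain the security model of [1] and make no new security claim.

## 3. Problem Description

### 3.1 Unencrypted Control Systems

The plant is

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k), \tag{1}$$

with $u\in\mathbb R^m$ and $y\in\mathbb R^p$. We call $D=(x(0),w,v)$ the *data*. For $\rho\in(0,1]$, put

$$\|D\|_\rho:=\max\Big\{|x(0)|,\ \sup_k\rho^{-k-1}|w(k)|,\ \sup_k\rho^{-k}|v(k)|\Big\},\qquad \|D\|:=\|D\|_1 .$$

The *original system* consists of (1) and a controller

$$z(k+1)=Fz(k)+Gy(k),\qquad u(k)=Hz(k)+Jy(k),\qquad z(0)=0\in\mathbb R^{n_c}, \tag{2}$$

for which the closed loop is Schur stable. The matrix $F$ itself may be unstable. Signals of the original system carry a superscript $\circ$.

### 3.2 Encoder and Decoder

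Let $\mu(k)>0$ be the quantization step, which is the reciprocal of the gain $\gamma_1(k)$ in [1]. For a constant $\gamma_0>0$, the encoder and decoder are

$$\check y(k)=\lceil y(k)/\mu(k)\rfloor,\qquad u(k)=\mu(k)\,\check u(k)/\gamma_0 . \tag{3}$$

Given $\mu_0>0$, $Q>1$ and $\rho\in(0,1]$, the step evolves as

$$\mu(k)=Q^{j(k)}\rho\,\mu(k-1),\qquad \mu(-1)=\mu_0/\rho . \tag{4}$$

Let $j^*(k)$ be the least integer $j\ge0$ with $|y(k)|\le \frac t4Q^j\rho\,\mu(k-1)$. We consider two rules for $j(k)$.

- The *one-bit rule* takes $j(k)=\min\{j^*(k),1\}$. The sensor encrypts this bit and the server relays it. All messages are then ciphertexts of fixed size.
- The *integer rule* takes $j(k)=j^*(k)$. It presumes that this unbounded integer can be delivered to the actuator.

A step with $j(k)>0$ is a *restart*. At steps $k,\dots,k+N-1$, the sensor then sets $\check y=0$ and the actuator sets $u=0$, overriding (3). Hence $|\check y(k)|\le t/4$ always holds. Neither device stores a model of the plant or the controller.

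### 3.3 Controller Encryption

The server holds ciphertexts of gains $K_0(k),\dots,K_{N-1}(k)\in\mathbb Z_t^{m\times p}$, which are $T$-periodic in $k$. The gains are *constant* if $T=1$. It also holds the last $N$ output ciphertexts, with $\check y(k)=0$ for $k<0$. It applies the update maps to these ciphertexts and returns

$$\mathsf c_u(k)=\bigoplus_{i=0}^{N-1}\mathsf C_{K_i(k)}\otimes \mathsf c_{\check y(k-i)}, \tag{5}$$

where matrix-vector products are expanded entrywise. The plaintext counterpart of (5) is

$$\check u(k)=\Big[\sum_{i=0}^{N-1}K_i(k)\,\check y(k-i)\Big]_t . \tag{6}$$

We call (3)–(6) a *window controller*.

**Definition 1.** A *wrap-around* occurs if an entry of the integer sum in (6) lies outside $\mathbb Z_t$.

### 3.4 Problem Statement

**Definition 2.** A window controller, initialized as above, is *reliable* if it has two properties.

(i) *Stability.* For $w=v=0$, we have $x(k)\to0$ for every $x(0)$, and $\|x\|\to0$ as $x(0)\to0$.

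(ii) *Numerical safety.* Every encoded output lies in $\mathbb Z_t^p$, and (5) always decrypts exactly to (6).

The overflow condition of [1] additionally excludes wrap-around. We omit that requirement, and Theorem 3 shows why it has to be omitted.

**Problem 1.** Determine which plants admit a reliable window controller, and which controllers (2) can be reproduced by one.

## 4. Error Bound Analysis

We first show that the encryption error can be eliminated even when wrap-around occurs. The estimate is that of [2, Lemma 4], applied to gains of arbitrary size in $\mathbb Z_t$.

**Lemma 1.** If

$$q>pN\kappa\sigma\,t\,\big(t+2(n+1)d\nu\big), \tag{7}$$

then (5) decrypts to (6) at every step.

*Proof.* We have $\tau^\top(\mathsf C_a\otimes\mathsf c_b)\equiv\frac qt ab+ae+\mathsf E\mathsf G^{-1}(\mathsf c_b)\pmod q$. Each entry of (5) sums $pN$ such products. Its error is therefore at most $pN\kappa\sigma(t/2+(n+1)d\nu)<q/(2t)$, and the rounding in decryption removes it. Changing the sum of the products $ab$ by a multiple of $t$ changes the expression by a multiple of $q$. ∎

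Since $d=\lceil\log_\nu q\rceil$, condition (7) holds for large $q$. We assume it from now on and work with (6).

A *fixed-step law* is (3) and (6) with a constant step $\mu$ and no restarts. Write $\bar y=\mu\check y$, so that $\|\bar y-y\|\le\mu/2$. The law is *wrap-free* if no wrap-around occurs for any $\|D\|\le1$. A causal feedback law is *$\varepsilon$-accurate* if

$$\|x-x^\circ\|\le\varepsilon\quad\text{and}\quad\|u-u^\circ\|\le\varepsilon\qquad\text{for all }\|D\|\le1 .$$

The unit radius is only a normalization. Unless stated otherwise, $c$ denotes positive constants that depend only on the original system and may change from line to line.

The next lemma bounds the effect of small relative errors in the controller.

**Lemma 2.** Let $\|D\|\le1$. Suppose that (1) holds together with $z(0)=0$ and

$$z(k+1)=Fz(k)+Gy(k)+e_z(k+1),\qquad u(k)=Hz(k)+Jy(k)+e_u(k).$$

Suppose also that $|e_z(k)|,|e_u(k)|\le\delta(1+X_k)$, where $X_k:=\max_{i\le k}|(x,z,y,u)(i)|$. If $\delta$ is sufficiently small, then $X_k\le c$, and all four signals stay within $c\delta$ of their original counterparts.

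*Proof.* By Schur stability, the deviation up to step $k$ is at most $c\delta(1+X_k)$. Thus $X_k\le c+c\delta(1+X_k)$. Since $X_k$ is finite, both claims follow. ∎

The last lemma removes the quantizer whenever the law acts linearly.

**Lemma 3.** Let $\mathcal K$ be a causal linear operator. Let $\Phi$ map $D$ to the response, either $x$ or $(x,u)$, of (1) under $u=\mathcal Ky$. Let $\Psi$ be a causal linear map of gain $g$, and let $r\ge\mu$.

Suppose that, on $[0,k]$ and for all $\|D\|\le r$, a fixed-step law produces $u=\mathcal K\bar y$ and its response is within $\varepsilon$ of $\Psi D$. Then the gain of $\Phi-\Psi$ on $[0,k]$ is at most $(2\varepsilon+g\mu)/r$.

*Proof.* The response of the law is $\Phi(D+e)$, where $e$ adds $\bar y-y$ to $v$. The gain $\Delta$ in question is finite because the horizon is finite. The identity

$$(\Phi-\Psi)D=\big(\Phi(D+e)-\Psi D\big)-\Psi e-(\Phi-\Psi)e$$

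gives $r\Delta\le\varepsilon+g\mu/2+\Delta\mu/2$. Now use $\mu\le r$. ∎

## 5. Conditions for Reliability and Accuracy

### 5.1 Main Results

The first theorem applies to every stabilizing controller (2).

**Theorem 1.** Let $\rho\in(0,1]$ exceed the spectral radius of the original system, and let $0<\varepsilon\le1/2$. There exist a window controller with periodic gains and a constant $M$ with the following properties under either rule.

(i) If $\|D\|_\rho\le1$, then no restart occurs, and for all $k$,

$$|x(k)-x^\circ(k)|\le\varepsilon\rho^k,\qquad |u(k)-u^\circ(k)|\le\varepsilon\rho^k .$$

(ii) If $\|D\|_\rho<\infty$, then only finitely many restarts occur, and

$$|x(k)|\le M\rho^k\,(1+\|D\|_\rho)^2 . \tag{8}$$

Under the integer rule, the exponent $2$ can be replaced by $1$.

(iii) If $\rho<1$, the controller is reliable.

Moreover, if $F$ has no eigenvalue of modulus $\rho$, then $N$, $T$ and $\log t$ are $O(\log(1/\varepsilon))$.

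By causality, the integer rule also gives $|x(k)|\le M\rho^k(1+|x(0)|)+M\max\{\|w\|,\|v\|\}$ for arbitrary bounded disturbances.

For stabilization alone, the constant-gain server of [1] suffices.

**Theorem 2.** Let $(A,B)$ be stabilizable and $(A,C)$ detectable. There exists a reliable window controller with constant gains that satisfies Theorem 1(ii) for some $\rho<1$.

The remaining theorems show which features of these constructions are unavoidable.

**Theorem 3.**

(a) Suppose that a wrap-free fixed-step law with constant gains and $\mu\le1$ keeps $\|x\|$ uniformly bounded over $\|D\|\le1$. Then the plant is strongly stabilizable.

In (b) and (c), let (2) be minimal, and let $F$ have an eigenvalue of modulus greater than $1$.

(b) For sufficiently small $\varepsilon$, no wrap-free fixed-step law with $\mu\le\varepsilon$ is $\varepsilon$-accurate, whatever its window length, modulus and time-varying gains.

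(c) Suppose that an $\varepsilon$-accurate law makes $u(k)$ an arbitrary function of $k$ and $y(k-N+1),\dots,y(k)$. Then $N\ge\log(1/\varepsilon)/\log|F|-c$.

**Theorem 4.** Let $m=p=1$ and let (2) be minimal. Suppose that $F$ has a simple eigenvalue $\lambda$ with $|\lambda|>1$, and that all its other eigenvalues lie in the open unit disc. The following are equivalent.

(i) For every $\varepsilon>0$, there is an $\varepsilon$-accurate fixed-step law with constant gains and $\mu\le\varepsilon$.

(ii) $|\lambda|$ is a Pisot number.

Pisot numbers are countable, and the smallest is $1.3247\ldots$ [16]. Thus the time variation in Theorem 1 is needed for all but countably many $\lambda$, including every $\lambda$ with $1<|\lambda|<1.32$.

### 5.2 Proof of Theorem 1

We construct an accurate fixed-step law and then show that the rule (4) makes its stability global.

First we reduce to $\rho=1$. Divide $x,z,y,u,v,\mu$ at step $k$ by $\rho^k$, divide $w(k)$ by $\rho^{k+1}$, and divide $A,B,F,G$ by $\rho$. The resulting system has the same form with $\rho=1$. Its original loop is Schur stable, and its data have norm $\|D\|_\rho$. Lemmas 4 and 5 concern this normalized system.

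#### 5.2.1 A recursion that vanishes modulo $t$

**Lemma 4.** Suppose that $F$ has no eigenvalue on the unit circle. For every sufficiently small $\delta>0$, there is a $c\delta$-accurate fixed-step law with $\mu=\delta$, period $T$ and $N=2T$, where $T$ and $\log t$ are $O(\log(1/\delta))$. It satisfies $\|y\|\le t\mu/4$ for $\|D\|\le1$.

*Proof.* Choose real coordinates in which $F=\operatorname{diag}(F_s,F_u)$ and $|F_s^l|,|F_u^{-l}|\le c\theta^l$ for some $\theta\in(0,1)$. Let $T$ be the least positive integer with $T^2\theta^T\le\delta^5$. Put $S=T/\delta$ and $\gamma_0=S^2$, and let $t$ be the least power of two with $t\ge S^2/\delta^2$. Then $T$ and $\log t$ have the stated order, and $t\theta^T\le2\delta$.

*Construction.* Round $F_u^T$ to a multiple of $t$:

$$\Lambda_u=t\lceil F_u^T/t\rfloor,\qquad \Lambda=\operatorname{diag}(0,\Lambda_u),\qquad \Pi=\operatorname{diag}(I,F_u^{-T}\Lambda_u).$$

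The rounding error is of order $t$, but $F_u^{-T}$ contracts it. Therefore

$$|\Pi-I|\le c\,t\theta^T\le c\delta,\qquad |F^T\Pi-\Lambda|=|F_s^T|\le c\delta . \tag{9}$$

Define the integer matrices

$$\check G_l=\lceil SF^lG\rfloor,\quad \check H_l=\lceil SHF^l\Pi\rfloor,\quad \check J_0=\lceil S^2J\rfloor,\quad \check J_l=\lceil S^2HF^{l-1}G\rfloor\ \ (l\ge1).$$

Consider the following auxiliary controller over $\mathbb Z$, with $\zeta_0=0$, $b\ge0$ and $0\le l<T$:

$$\begin{aligned}\zeta_{b+1}&=\Lambda\zeta_b+\sum_{i=0}^{T-1}\check G_{T-1-i}\,\check y(bT+i),\\ \hat u(bT+l)&=\check H_l\zeta_b+\sum_{i=0}^{l}\check J_{l-i}\,\check y(bT+i),\qquad u=\mu\hat u/S^2 .\end{aligned} \tag{10}$$

*Accuracy of (10).* Put $z_b=\mu\zeta_b/S$ and

$$z(bT+l):=F^l\Pi z_b+\sum_{i=0}^{l-1}F^{l-1-i}G\,\bar y(bT+i),\qquad 0\le l<T .$$

By (9), $|z_b|\le2|z(bT)|$ for small $\delta$. Let $Y_k=\max_{i\le k}|\bar y(i)|$. We compare (10) with (2).

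- Inside a block, $z(k+1)=Fz(k)+G\bar y(k)$ exactly.
- At $k=(b+1)T-1$, the vector $Fz(k)+G\bar y(k)$ differs from $z_{b+1}$ by at most $c\delta|z_b|+c(T/S)Y_k$. In turn, $z_{b+1}$ differs from $z(k+1)=\Pi z_{b+1}$ by at most $c\delta|z_{b+1}|$.
- At every step of block $b$, $|u(k)-Hz(k)-J\bar y(k)|\le c|z_b|/S+c(T/S^2)Y_k$.

Since $T/S=\delta$ and $\|\bar y-y\|\le\delta/2$, Lemma 2 applies with $c\delta$ in place of $\delta$. Thus (10) is $c\delta$-accurate, and $\|y\|,\|u\|\le c$ for $\|D\|\le1$. For small $\delta$ this gives

$$\|\hat u\|\le cS^2/\delta\le c\delta t<t/2,\qquad \|y\|\le t\mu/4 . \tag{11}$$

*Removal of the recursion.* Since $\Lambda\equiv0\pmod t$, the residue of $\zeta_b$ depends only on the outputs in block $b-1$. For $k=bT+l$, set

$$K_i(k)=\begin{cases}[\check J_i]_t,&0\le i\le l,\\ [\check H_l\check G_{i-l-1}]_t,&l<i\le l+T,\\ 0,&l+T<i<2T.\end{cases}$$

Then $\hat u(k)\equiv\sum_iK_i(k)\check y(k-i)\pmod t$. By (11), $\hat u(k)$ equals its own residue. Induction on $k$ shows that (6) and (10) generate the same trajectory whenever $\|D\|\le1$. ∎

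#### 5.2.2 Global stability under the time-varying step

**Lemma 5.** Let $\rho=1$ and let $(A,C)$ be detectable. Suppose that a fixed-step law with step $\mu_0$ satisfies

$$\|y\|\le t\mu_0/4\qquad\text{for all }\|D\|\le1 . \tag{12}$$

Then there are $Q$ and $M$ for which the corresponding window controller satisfies Theorem 1(ii). No restart occurs for $\|D\|\le1$.

*Proof.* The last claim is immediate. In this proof, $c$ may depend on the plant and the law, but not on $Q$ or $D$.

Let $E=\|D\|$ and let $k_1<k_2<\cdots$ be the restarts. Put $k_0=0$, $\beta_0=1$, and $\beta_i=\mu(k_i)/\mu_0$ for $i\ge1$. Put $Y_i=|x(k_i)|+E$. We claim that

$$\text{restart } i+1 \text{ can occur only if }\ \beta_i\le c_1Y_i . \tag{13}$$

For $i=0$, this follows from (12). For $i\ge1$, the input is zero during the $N$ steps starting at $k_i$, so $|x|,|y|\le cY_i$ on $[k_i,k_i+N]$. If $\beta_i/Y_i$ is large, no new restart occurs there, and all past entries of the window are zero at step $k_i+N$.

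The subsequent motion is that of the fixed-step law with step $\beta_i\mu_0$ whose earlier data are zero, except that $w(k_i+N-1)$ is replaced by $x(k_i+N)$. These data have norm at most $cY_i\le\beta_i$. Scaling (12) by $\beta_i$ excludes any further restart. This proves (13).

Next choose $L$ such that $A-LC$ is Schur stable, and write

$$x(k+1)=(A-LC)x(k)+Ly(k)+Bu(k)+w(k)-Lv(k). \tag{14}$$

For $k_i\le k<k_{i+1}$, the range test gives $|y(k)|\le c(Y_i+\beta_i)$. Since $\check u(k)\in\mathbb Z_t^m$, we also have $|u(k)|\le c\beta_i$. Hence

$$|x(k)|\le c(Y_i+\beta_i)\qquad(k_i\le k\le k_{i+1}), \tag{15}$$

where $k_{i+1}=\infty$ if there is no further restart.

By (13) and (15), $Y_{i+1}\le c_2Y_i$ for some $c_2\ge2$ independent of $Q$. Take $Q=c_2^2$. Since $\beta_{i+1}\ge Q\beta_i$, each restart divides $Y_i/\beta_i$ by at least $c_2$. By (13), the number $I$ of restarts is finite and satisfies $c_2^I\le c(1+E)$.

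Under the one-bit rule, $\beta_i=c_2^{2i}$ and $Y_i\le c_2^iY_0$ are both at most $c(1+E)^2$. Then (15) proves (8).

Under the integer rule, $|y(k)|\le t\mu(k)/4$ at every step. Applying (14) from step $0$ gives $Y_i\le c(\beta_i+E)$. Minimality of $j^*$ then gives

$$\beta_{i+1}\le cQY_{i+1}\le cQ(\beta_i+E).$$

If some $\beta_i$ is at least $E$, the first such value is therefore at most $cQ(1+E)$. At that index $Y_i/\beta_i\le c$. So only a bounded number of restarts follow, and each multiplies $\beta_i$ by at most $cQ$. In all cases, $\beta_i$ and $Y_i$ are bounded by a constant times $1+E$, and (15) gives the linear bound. ∎

We now complete the proof of Theorem 1. If the normalized $F$ has an eigenvalue on the unit circle, first replace it by $(1-\eta)F$ with a small $\eta>0$. This removes such eigenvalues and preserves closed-loop stability. By Lemma 2, it changes $x$ and $u$ by at most $\varepsilon/2$ for $\|D\|\le1$.

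Apply Lemma 4 with $\delta$ a small constant multiple of $\varepsilon$, and put $\mu_0=\delta$. The normalized plant is detectable because it is stabilized by output feedback, so Lemma 5 applies. Undoing the normalization proves (i), (ii) and the size estimates.

For (iii), numerical safety follows from Section 3.2 and Lemma 1, and convergence follows from (8). If $w=v=0$ and $|x(0)|\le1$, then $|x(k)|\le4M\rho^k$. On any fixed finite interval, a sufficiently small $x(0)$ gives $\check y=0$, hence $u=0$ and $x(k)=A^kx(0)$. Together these facts show that $\|x\|\to0$ as $x(0)\to0$. ∎

**Remark 1.** The server performs $mpN$ ciphertext multiplications per step and stores $mpNT$ encrypted gains. No computed ciphertext is multiplied again, and the plant trajectory is independent of the encryption randomness. The constant in $N=O(\log(1/\varepsilon))$ becomes large when an eigenvalue of $F$ has modulus close to $\rho$.

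### 5.3 Proof of Theorem 2

We construct a stabilizing controller whose denominator is congruent to $1$ modulo $2$. Its impulse response is then finite modulo every power of two.

Choose $\rho<1$ larger than the moduli of all uncontrollable or unobservable eigenvalues, and normalize as in Section 5.2. The normalized plant is still stabilizable and detectable.

*Reduction to one channel.* For a controllable and observable triple $(A,B,C)$, there exist a matrix $K^0$, a column $g$ and a row $f$ such that $(A+BK^0C,Bg,fC)$ is controllable and observable [14]. Apply this result to the minimal part of the Kalman decomposition. The other diagonal blocks are Schur stable and are unchanged by static output feedback. With $A_0=A+BK^0C$, the polynomials

$$a(\omega)=\det(I-\omega A_0),\qquad b(\omega)=a(\omega)\,\omega\, fC(I-\omega A_0)^{-1}Bg$$

therefore have no common zero in the closed unit disc. This condition is open, so $K^0,g,f$ may be taken rational.

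**Lemma 6.** There exist $\phi\in1+2\omega\mathbb Z[\omega]$ and $\psi\in\mathbb Q[\omega]$ such that $a\phi-b\psi$ has no zero in the closed unit disc.

*Proof.* If $b\equiv0$, take $\phi=1$ and $\psi=0$. Otherwise choose $\chi\in\mathbb Z[\omega]$ such that $\omega\chi(\omega)a(\omega)>0$ at every nonzero root of $b$ in $[-1,1]$. Such a polynomial is obtained by interpolation, rational approximation of the coefficients, and clearing denominators.

Put $\phi=1+2L\omega\chi$. For a large integer $L$, the product $a\phi$ is positive at all roots of $b$ in $[-1,1]$, including $0$. We may also arrange that it is nonzero at the nonreal roots in the closed disc, since each of them excludes at most one value of $L$.

Choose local branches of $\log(a\phi)$ at these roots, real at the real roots and conjugate at conjugate roots. Hermite interpolation gives a real polynomial $\ell$ that agrees with these branches to the multiplicity of each root. Then $(a\phi-e^{\ell})/b$ is analytic near the closed disc and has real Taylor coefficients. Approximate it uniformly on the disc by $\psi\in\mathbb Q[\omega]$. The polynomial $a\phi-b\psi$ is then uniformly close to $e^\ell$, so it has no zero there. ∎

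The controller $K^0+g(\psi/\phi)f$ has a realization whose closed-loop matrix satisfies $\det(I-\omega A_{\rm cl})=a\phi-b\psi$. It is therefore stabilizing. Choose a positive integer $\gamma_0$ such that $\gamma_0K^0$ and $\gamma_0g\psi f$ have integer coefficients. The series

$$\hat K=\gamma_0K^0+\gamma_0\,g\psi f\sum_{i\ge0}(1-\phi)^i \tag{16}$$

has integer coefficients and equals $\gamma_0$ times the controller.

Take $\mu_0=1$ and consider the loop with $\hat u=\hat K*\check y$ and $u=\hat u/\gamma_0$. Quantization acts as an additional sensor noise of size at most $1/2$. Hence $\|y\|,\|\hat u\|\le c_3$ for all $\|D\|\le1$ and some constant $c_3$.

Choose $t=2^{t_0}\ge4$ with $t>4c_3$. All terms of (16) with $i\ge t_0$ are divisible by $t$, so $[\hat K]_t$ is a polynomial. Take its coefficients as the constant gains. Since $\|\hat u\|<t/2$, the law (6) generates the same trajectories for $\|D\|\le1$, and (12) holds. Lemma 5 and the last paragraph of the proof of Theorem 1 finish the argument. ∎

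**Remark 2.** This also extends the existence theorem of [8] from SISO to multivariable plants, with a congruence condition on the denominator in addition.

### 5.4 Proof of Theorem 3

*(a)* The law acts as $u=\mathcal K\bar y$ with the FIR filter $\mathcal K=K/\gamma_0$. Apply Lemma 3 to the response $x$, with $\Psi=0$, $r=1$ and $\varepsilon$ equal to the assumed bound. The unquantized loop then has finite gain from $D$ to $x$, so its impulse responses are summable. Nonzero initial contents of the filter act as a finitely supported $w$. Hence this loop is Schur stable, and $\mathcal K$ is a stable stabilizing controller.

*(b)* Suppose that such a law exists. It acts as a linear time-varying FIR operator $\mathcal K$. By Lemma 3, the loop with $u=\mathcal Ky$ differs from the original one by an operator of gain at most $c\varepsilon$.

Fix $\beta>1$ below the spectral radius of $F$ and different from the moduli of its eigenvalues. By causality, the same gain bound holds in the norm $\|f\|_{(\beta)}=\sup_k\beta^{-k}|f(k)|$. Split (2) into the modes $(F_s,G_s)$ of modulus below $\beta$ and the modes $(F_u,G_u)$ of modulus above $\beta$. By controllability, there is a unit vector $\eta$ with $G_u\eta\ne0$.

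Let $y(0)=\eta$ and $y(k)=0$ for $k>0$. Then $u=\mathcal Ky$ has finite support. This pair is a trajectory of the linear loop, with $x\equiv0$, for the data $(0,-Bu,y)$. Put $U=1+\|u\|_{(\beta)}$. Then

$$\|y^\circ-y\|_{(\beta)}\le c\varepsilon U,\qquad \|u^\circ-u\|_{(\beta)}\le c\varepsilon U .$$

Since $z^\circ$ is bounded, its component $z_u^\circ$ satisfies

$$z_u^\circ(k)=-\sum_{i\ge k}F_u^{\,k-1-i}G_u\,y^\circ(i). \tag{17}$$

Together with the forward recursion for $z_s^\circ$, this gives $\|u^\circ\|_{(\beta)}\le c\|y^\circ\|_{(\beta)}$. Hence $U\le c(1+\varepsilon U)$, and $U\le c$ for small $\varepsilon$. At $k=0$, equation (17) and $z^\circ(0)=0$ now give $|F_u^{-1}G_u\eta|\le c\varepsilon$. This is false for small $\varepsilon$.

*(c)* Let $fF=\lambda f$ with $f\neq0$ and $|\lambda|>1$. Choose a real unit vector $\eta$ with $fG\eta\ne0$. Let $L\ge1$ be a constant to be fixed below, and assume $L\varepsilon\le1$.

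Perform two experiments with $x(0)=0$, $w=-Bu$, and $v(k)=0$ for $k\ge1$. Take $v(0)=L\varepsilon\eta$ in the first and $v(0)=0$ in the second. In both, $x\equiv0$ and $y=v$.

As long as $|w(i)|\le1$ for $i<k$, causality allows us to apply accuracy up to step $k$. This gives $|y^\circ-y|\le c\varepsilon$ on $[0,k]$, and therefore $|u(k)|\le cL\varepsilon|F|^k$. By induction, accuracy applies up to a step

$$\bar k=\big\lfloor \log\big(1/(cL\varepsilon)\big)\big/\log|F|\big\rfloor .$$

Let $\Delta$ denote differences between the two experiments, and suppose that $N+n_c\le\bar k$. The recursion for $fz^\circ$ gives

$$|f\Delta z^\circ(N)|\ge|\lambda|^{N-1}\big(L|fG\eta|-c\big)\varepsilon .$$

From step $N$ on, however, the two windows coincide, so $\Delta u=\Delta y=0$. Thus $|\Delta u^\circ|,|\Delta y^\circ|\le c\varepsilon$ on $[N,N+n_c]$, and observability yields $|\Delta z^\circ(N)|\le c\varepsilon$.

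These constants do not depend on $L$, so a large fixed $L$ gives a contradiction. Hence $N>\bar k-n_c$. The case $L\varepsilon>1$ is covered by enlarging the constant in the statement. ∎

### 5.5 Proof of Theorem 4

We use three classical facts [15].

- If $\theta$ is a Pisot number, then $\operatorname{dist}(\theta^i,\mathbb Z)$ decays exponentially.
- If $\theta>1$ and $\sum_i\operatorname{dist}(\beta\theta^i,\mathbb Z)^2<\infty$ for some real $\beta\ne0$, then $\theta$ is a Pisot number (Pisot).
- The set of Pisot numbers is closed (Salem).

The eigenvalue $\lambda$ is real. The impulse response of (2) has the form $\alpha\lambda^i+h(i)$, where $\alpha\ne0$ and $h$ is summable.

#### 5.5.1 Sufficiency

Let $\mu=\delta$ be small and put $U=\delta^{-2}$. Integer multiples of negative powers of $\lambda$ are dense in $\mathbb R$. Choose such a number $\beta$ with $|U\beta-\alpha|\le\delta$. By the first fact, there is an $N$ with

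$$\sum_{i\ge N}\big(U\operatorname{dist}(\beta\lambda^i,\mathbb Z)+|h(i)|\big)\le\delta .$$

Take a power of two $t$ such that $\gamma_0:=t/U\ge N/\delta$, and define

$$\hat K_i=\big\lceil\gamma_0\big(U\beta\lambda^i+h(i)\big)\big\rfloor\quad(i<N),\qquad \hat K_i=t\lceil\beta\lambda^i\rfloor\quad(i\ge N).$$

Then $\hat K_i/\gamma_0$ differs from the impulse response of (2) by $(U\beta-\alpha)\lambda^i+e_i$, where $\sum_i|e_i|\le2\delta$.

Let $z$ be the state of (2) driven by $\bar y$. The sum $\sum_i\lambda^i\bar y(k-i)$ is a fixed linear function of $z(k)$ and $\bar y(k)$. Hence Lemma 2 applies to $u=(\hat K/\gamma_0)*\bar y$. This controller is $c\delta$-accurate, and for $\|D\|\le1$ it satisfies $\|\hat K*\check y\|\le c\gamma_0/\delta=c\delta t<t/2$. On these data, it therefore coincides with (6) for the gains $[\hat K_0]_t,\dots,[\hat K_{N-1}]_t$. This proves (i).

#### 5.5.2 Necessity

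The main step is to show that an accurate law coincides with an integer convolution on small data, although it may wrap around.

**Lemma 7.** There is an $r\in(0,1]$ with the following property. For sufficiently small $\varepsilon$, every $\varepsilon$-accurate fixed-step law with constant gains and $\mu\le\varepsilon$ admits an integer sequence $\hat K$ such that $\check u=\hat K*\check y$ for all $\|D\|\le r$.

*Proof.* Put $\mu_u=\mu/\gamma_0$. Some data with $\|D\|\le1$ produce $\|u^\circ\|=:c_*>0$. Since $\|u\|\le t\mu_u/2$, accuracy gives $t\mu_u\ge c_*$ whenever $\varepsilon\le c_*/2$.

Apply the data whose only nonzero entry is $v(0)=\mu$. The resulting integer sequences $a=\check y$ and $b=\check u$ satisfy $a(0)=1$ and $\mu\|a\|,\mu_u\|b\|\le c\varepsilon$. The series $\hat K=b/a$ has integer coefficients and is congruent to $K$ modulo $t$. Hence the law is $\check u=[\hat K*\check y]_t$.

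We choose a constant $r_1$, then $r$, and finally the bound on $\varepsilon$. None of these choices depends on $k$ or on the law. Assume inductively that the claim holds before step $k$. For $\eta\in\mathbb R^{k+1}$, define the norm

$$\|\eta\|_*=\max\Big\{\mu\max_{i\le k}|\eta(i)|,\ \mu_u\max_{i<k}|(\hat K*\eta)(i)|\Big\}.$$

For integer $\eta$, put $\varphi(\eta)=\mu_u[(\hat K*\eta)(k)]_t$. This map is additive modulo $t\mu_u$.

*Step 1: if $\eta$ is integer and $\|\eta\|_*\le2r_1$, then $|\varphi(\eta)|<t\mu_u/4$.*

For $r_1<c_*/4$, the values of $\hat K*\eta$ before step $k$ lie in $\mathbb Z_t$. Take $x(0)=0$, $v=\mu\eta$ on $[0,k]$, and $w=-B\mu_u\hat K*\eta$ on $[0,k-1]$, with all later data zero. These data produce $\check y=\eta$ on $[0,k]$ and $u(k)=\varphi(\eta)$. Their norm is at most $cr_1$. For small $r_1$ and $\varepsilon$, accuracy gives $|\varphi(\eta)|\le cr_1+\varepsilon<c_*/4$.

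*Step 2: every real $\eta$ is within $r_1/4$ of an integer vector $\pi(\eta)$.*

By the induction hypothesis and Lemma 3, the linear loop with controller $\hat K/\gamma_0$ has gain at most $c$ on $[0,k-1]$, provided $\varepsilon\le r$. Drive this loop by $v$ alone. Since $y(i)-v(i)$ depends only on earlier values of $v$, we can choose $|v(i)|\le\mu/2$ successively so that $\eta-y/\mu$ is an integer vector. Then $\|y/\mu\|_*\le c\mu\le r_1/4$. For integer $\eta$ we take $\pi(\eta)=\eta$.

*Step 3: if integer vectors $\eta_1,\dots,\eta_l$ of norm at most $r_1$ sum to zero, then $\sum_i\varphi(\eta_i)=0$.*

We contract the closed polygon formed by their partial sums $p_0=0,p_1,\dots,p_l=0$. For $\theta\in[0,1]$, put

$$e_i(\theta)=\pi(\theta p_i)-\pi(\theta p_{i-1}),\qquad \Sigma(\theta)=\sum_{i=1}^l\varphi(e_i(\theta)).$$

Suppose that $|\theta'-\theta|\max_i\|p_i\|_*\le r_1$, and put $\xi_i=\pi(\theta'p_i)-\pi(\theta p_i)$. Then

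$$e_i(\theta')-e_i(\theta)-\xi_i+\xi_{i-1}=0,$$

and all four vectors have norm at most $2r_1$. The same signed sum of their $\varphi$-values is a multiple of $t\mu_u$. By Step 1, its magnitude is less than $t\mu_u$, so it is zero. Summing over $i$ and using $\xi_0=\xi_l=0$ gives $\Sigma(\theta')=\Sigma(\theta)$. Thus $\Sigma(1)=\Sigma(0)=0$.

*Step 4: the claim at step $k$.*

The shifts of $a$, truncated to $[0,k]$, form a basis of $\mathbb Z^{k+1}$ and have norm at most $c\varepsilon\le r_1$. Since $\mu_u\|b\|\le c\varepsilon$, the identity $\varphi(\eta)=\mu_u(\hat K*\eta)(k)$ holds for these vectors and their negatives. By Step 3, it holds for every integer $\eta$ with $\|\eta\|_*\le r_1$.

For $\|D\|\le r$, accuracy and the induction hypothesis give $\|\check y\|_*\le c(r+\varepsilon)$. This is at most $r_1$ for small $r$ and $\varepsilon$, which closes the induction. ∎

Now assume (i), and take a law as in Lemma 7. By Lemma 3, the linear loop with controller $\hat K/\gamma_0$ differs from the original one by an operator of gain at most $c\varepsilon$. Both loops are time-invariant, so their impulse responses differ by at most $c\varepsilon$ in $\ell_1$.

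Put $\phi=1-\lambda\omega$ and $\psi=\alpha+\phi h$. For the data $(0,-B\psi,\phi)$, the original response is $y^\circ=\phi$ and $u^\circ=\psi$. The response $y=\phi'$, $u=\psi'$ of the other loop is within $c\varepsilon$ of it in $\ell_1$, and $\hat K/\gamma_0=\psi'/\phi'$.

By Rouché's theorem, $\phi'$ has exactly one zero $1/\lambda'$ in the closed unit disc. This zero is simple and real. As $\varepsilon\to0$, we have $\lambda'\to\lambda$ and $\psi'(1/\lambda')\to\alpha\ne0$. Consequently, for small $\varepsilon$, the series $\hat K$ is the sum of $\beta/(1-\lambda'\omega)$, with a real $\beta\ne0$, and a bounded analytic function on the disc. The Taylor coefficients of the latter are square summable. Since $\hat K$ has integer coefficients,

$$\sum_i\operatorname{dist}\big(\beta|\lambda'|^i,\mathbb Z\big)^2<\infty .$$

By Pisot's theorem, $|\lambda'|$ is a Pisot number. By Salem's theorem, so is the limit $|\lambda|$. ∎

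## 6. Numerical Example

The following example uses exact arithmetic and can be checked by hand. By Lemma 1, any encryption parameters satisfying (7) give the same values.

### 6.1 Example Setup

Consider (1) with $w=v=0$ and

$$A=\begin{bmatrix}4&-2\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$

For a stable controller $h(\omega)$, the closed-loop characteristic function is $1-4\omega-\omega(1-2\omega)h(\omega)$. It equals $1$ at $\omega=0$ and $-1$ at $\omega=1/2$, so it vanishes inside the unit disc. The plant is therefore not strongly stabilizable, and no linear time-invariant FIR controller of any length stabilizes it.

Take $t=512$, $N=3$, $\rho=1/2$, $\mu_0=1$, $\gamma_0=1/8$, and

$$\check u(k)=\big[-\check y(k)-8\check y(k-1)-64\check y(k-2)\big]_{512}.$$

These gains are the residues of the coefficients of $-1/a(\omega)$, where $a=1-8\omega$.

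### 6.2 Results

Put $\tilde y(k)=2^ky(k)$, $e=\check y-\tilde y$ and $f=x_1(0)-4x_2(0)\omega$. The plant equation becomes $a\tilde y=(1-a^2)\check u+f$. Under the unstable controller $a\check u=-\check y$, its solution is

$$\check u=-f-ae,\qquad \tilde y=af+(a^2-1)e .$$

For $|x(0)|\le1$, this gives $\|\check u\|\le8.5<t/2$ and $\|\tilde y\|\le72<t/4$. The three-tap controller therefore generates the same trajectory without restarts, and $|x(k)|=O(2^{-k})$.

The table shows the response for $x(0)=[1/3,\ 0]^\top$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $2^ky(k)$ | $1/3$ | $8/3$ | $-80/3$ | $80/3$ | $-80/3$ | $80/3$ |
| $\check y(k)$ | $0$ | $3$ | $-27$ | $27$ | $-27$ | $27$ |
| integer sum in (6) | $0$ | $-3$ | $3$ | $-3$ | $1539$ | $-1539$ |
| $\check u(k)$ | $0$ | $-3$ | $3$ | $-3$ | $3$ | $-3$ |

The last two columns repeat indefinitely. From $k=4$ on, the inner product wraps around at every step while the output magnitude halves.

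## 7. Conclusion

Under bounded LWE noise, one encrypted inner product over a finite window of outputs stabilizes every stabilizable and detectable linear plant with exact decryption. With periodic gains, it also reproduces every stabilizing linear controller to any accuracy on bounded data. For controllers with a pole outside the unit circle, finely quantized implementations of this form must wrap around, and a logarithmic window is necessary.

Two questions remain open: the best constant in the window length, and the extension of the Pisot criterion to controllers with several unstable poles.
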